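\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fr}{\mathfrak r}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\bf Distributed Zeroth-Order Optimization of Smooth Convex Finite Sums: A Product of Gaussian Widths Replaces the Dimension in the Accelerated Rate}
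\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that use exact function values to minimize an average of $M$ convex functions on $\R^d$ plus a known convex regularizer, whose domain lies in a known convex body $\X$. The components are $L$-smooth on $\R^d$ in an arbitrary known norm, and local computation is not counted. Existing variance-reduced methods pay $d$ times the Euclidean first-order cost. We show that $\tO(Md+\fs\sqrt{ML/\epsilon})$ values suffice for expected error $\epsilon$. Here $\fs$ is the Gaussian width of $\X$ times the Gaussian width of the dual unit ball, minimized over linear changes of coordinates. Up to logarithms, $\fs$ never exceeds $d$ times the diameter of $\X$. On the $\ell_1$ ball it is $\sqrt d$ under Euclidean smoothness and $1$ under $\ell_\infty$ smoothness. The number of communication rounds matches, up to logarithms, the guarantee of accelerated gradient descent in the same coordinates. We also prove a lower bound for randomized algorithms. For bounded $M$ and a worst-case regularizer, it shows that $d+\fs\sqrt{L/\epsilon}$ is optimal up to logarithms whenever it is at most $d^2$. This optimality statement requires that the body and the norm share an irreducible symmetry group and that the norm have a polylogarithmic type-2 constant.
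\end{abstract}

\section{Introduction}

Let $n$ agents, linked by a communication graph, seek a solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ h(x):=f(x)+\psi(x),\qquad
f(x):=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x).
\end{equation}
The $M=\sum_i m_i$ components are smooth and convex, and only agent $i$ can evaluate $f_{i,j}$. No derivatives are available. The convex regularizer $\psi$ is known to everyone and may encode a constraint.

The usual benchmark for a zeroth-order (ZO) method is $d$ times the cost of the corresponding first-order method \cite{NS}. Zhang and Tang \cite{ZT} reach this benchmark for strongly convex instances of \eqref{eq:problem}. Their method, Distributed ZIVR, stores a table of component-gradient estimates and corrects it with random directional probes. It uses $\tO(d(m+\kappa)\log(1/\epsilon))$ values per agent, where $m_i=m$ and $\kappa$ is the condition number. They ask for acceleration and for a treatment of problems that are not strongly convex. Centralized accelerated methods meet the same benchmark \cite{COL,AIVR}.

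There is evidence, however, that the benchmark itself is too weak. For a single unconstrained function with a minimizer of small $\ell_1$ norm, the factor $d$ drops to about $\sqrt d$ \cite{GDG}. Dorn et al.\ \cite{Dorn} proved that this rate is optimal. For general domains and norms they record a gap between the known upper and lower bounds. We ask which quantity should take the place of $d$ in \eqref{eq:problem}.

\paragraph{Challenges of Our Setting.}
Three obstacles stand between the unconstrained $\ell_1$ result and a general answer.
\begin{itemize}
\item The unconstrained analysis pays for the variance of a probe with the decrease of a gradient step. With a regularizer or with several components, this variance persists at the solution.
\item A gradient table removes the persistent variance, but renewing an entry by random directions takes about $d$ probes. The table is therefore stale, and the dimension returns through its error.
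\item A general constraint set comes with no mirror map adapted to the noise of directional probes.
\end{itemize}

\subsection{Main Contributions}

Suppose that $\dom\psi$ lies in a known convex body $\X$ and that the components are $L$-smooth on $\R^d$ in a known norm $\|\cdot\|$. For a standard Gaussian vector $G$, define the \emph{width product}
\begin{equation}\label{eq:s}
\fs:=\min_{P\text{ invertible}}\ \E\max_{x\in\X}\ip{G}{P^{-1}x}\cdot\E\|PG\|.
\end{equation}
\begin{enumerate}
\item We give a distributed method that reaches expected error $\epsilon$ with $\tO(Md+\fs\sqrt{ML/\epsilon})$ exact function values in total (Corollary~\ref{cor:cost}). The bound holds for every body, norm and regularizer as above. It can be smaller than the benchmark by a power of $d$, even for $M=1$. The number of communication rounds is independent of $M$.
\item We prove a lower bound in terms of the same quantity (Theorem~\ref{thm:lower}). Suppose that $M$ is bounded, the body and the norm have enough common symmetries, and the norm has a polylogarithmic type-2 constant. Then the complexity for a worst-case regularizer is $\widetilde\Theta(d+\fs\sqrt{L/\epsilon})$ whenever this is at most $d^2$. This covers every $\ell_p$ ball under $\ell_q$ smoothness with $q\ge2$, and the Schatten analogues.
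\end{enumerate}
Each width has its own role. The second measures how well a \emph{change} of gradient can be recovered from a few probes. The first measures how strongly a smoothed proximal step reacts to isotropic noise.

We count only function values and communication rounds. Unlike Distributed ZIVR, our method sums exactly over a spanning tree and makes logarithmically many full-coordinate refreshes. We do not prove that the factor $\sqrt M$ is necessary.

\subsection{Related Works}

\paragraph{Zeroth-order variance reduction.}
Correcting a stored gradient by a random directional probe goes back to SEGA \cite{SEGA}, and our estimator \eqref{eq:est} has the form used in \cite{ZT}. ZO-Varag \cite{COL} and ZO-AIVR \cite{AIVR} attain $d$ times the accelerated Euclidean complexity of \cite{Katyusha,Varag}. The factor $d$ in these bounds does not depend on the shape of the domain.

\paragraph{Geometry and dimension dependence.}
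The closest upper bound is that of Gorbunov, Dvurechensky and Gasnikov \cite{GDG}. It concerns one unconstrained Euclidean-smooth function with an $\ell_p$ proximal setup, $p\le2$. Nonuniform coordinate sampling \cite{NUACDM} adapts to ellipsoidal geometry, and \cite{Yue} exploits the Hessian spectrum, both without constraints. On the $\ell_1$ ball, $\tO((L/\epsilon)^{1/3})$ exact gradients suffice under Euclidean smoothness \cite{Mismatch}. Up to logarithms, our bound is smaller than $d$ times this number whenever it is below $d^2$.

\paragraph{Lower bounds.}
Exact-value lower bounds are known for nonsmooth functions \cite{Kerger,ZZQL} and for smooth functions \cite{Dorn}. Dorn et al.\ also transfer their Euclidean bound through linear images that contain a ball. We use their theorem and their transfer. Our contribution is to construct an image whose size matches $\fs$.

\paragraph{Techniques.}
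Compressed sensing has been applied to ZO problems with sparse gradients \cite{WDBS,ZORO}. We apply it to gradient increments and assume no sparsity. Dyadic decompositions of time appear in private counting \cite{DNPR} and in subgradient estimation for submodular functions \cite{ALS}, and nested reference points appear in \cite{SNVRG}. Our momentum is a multiscale form of Katyusha momentum \cite{Katyusha}, combined with acceleration through optimistic online learning \cite{Cutkosky,Joulani}. The trace bound for a Gaussian-smoothed potential comes from the analysis of follow-the-perturbed-leader \cite{ALST}. For decentralized first-order methods with accelerated communication, see \cite{Scaman,LCL}. Table~\ref{tab:compare} collects the closest oracle bounds.

\begin{table}[t]
\centering\small
\caption{Total function values, up to logarithms. Here $\fr$ is the radius parameter \eqref{eq:widths} of the coordinates used. For the Euclidean norm in standard coordinates, it is the diameter of $\X$.}
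\label{tab:compare}
\begin{tabular}{llll}
\toprule
Setting & Method & Function values & Norm\\
\midrule
Strongly convex & Distributed ZIVR \cite{ZT} & $d(M+n\kappa)$ & Euclidean\\
Strongly convex & ZO-Varag, ZO-AIVR \cite{COL,AIVR} & $d(M+\sqrt{M\kappa})$ & Euclidean\\
Quadratic growth & Corollary~\ref{cor:growth} & $d(M+\sqrt{M\kappa})$ & any\\
\midrule
$M=1$, $\psi=0$, $\|x^*\|_p\le1$, $p\le2$ & \cite{GDG} & $d^{3/2-1/p}\sqrt{L/\epsilon}$ & Euclidean\\
Convex, $\dom\psi\subseteq\X$ & \cite{Varag} with finite differences & $Md+d\,\fr\sqrt{ML/\epsilon}$ & any\\
Convex, $\dom\psi\subseteq\X$ & Corollary~\ref{cor:cost} & $Md+\fs\sqrt{ML/\epsilon}$ & any\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_*$ is the dual of $\|\cdot\|$. The letter $G$ denotes a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between lines. We put $\ell_d:=1+\log d$ and $D_\varphi(x,y):=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$. A tilde over $\mathcal O$ or $\Theta$ hides polylogarithmic factors in the problem parameters and the accuracy.

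\section{Problem Formulation}

We write $\alpha=(i,j)$ for a component and $\omega_\alpha=1/(nm_i)$ for its weight, so that $f=\sum_\alpha\omega_\alpha f_\alpha$.

\begin{assumption}[Network]\label{as:net}
The graph is connected and undirected, with diameter $D_{\mathcal G}$. The agents know a spanning tree of depth at most $D_{\mathcal G}$ and share a random seed. In one round, neighbors exchange $\mathcal O(d)$ numbers.
\end{assumption}

\begin{assumption}[Objective]\label{as:obj}
\leavevmode
\begin{enumerate}
\item Each $f_\alpha:\R^d\to\R$ is convex and differentiable, and $\|\nabla f_\alpha(x)-\nabla f_\alpha(y)\|_*\le L\|x-y\|$ for all $x,y$.
\item The function $\psi$ is proper, convex and lower semicontinuous.
\item $\dom\psi\subseteq\X$, where $\X$ is compact and convex with nonempty interior.
\end{enumerate}
\end{assumption}

The agents know $L$, $\|\cdot\|$, $\psi$, $\X$ and the weights. An oracle call returns the exact value of one component at one point of $\R^d$. Let $x^*$ minimize $h$, and put $h^*=h(x^*)$. Part 1 of Assumption~\ref{as:obj} implies the standard inequalities
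\begin{equation}\label{eq:coco}
\tfrac1{2L}\|\nabla f_\alpha(x)-\nabla f_\alpha(y)\|_*^2\le D_{f_\alpha}(x,y)\le\tfrac L2\|x-y\|^2,
\end{equation}
and the same inequalities hold for $f$.

Fix an invertible matrix $P$ and substitute $x=Px'$. This replaces $\X$ by $P^{-1}\X$ and the norm by $\|P\cdot\|$, and it leaves $L$ unchanged. We always work in the new coordinates and drop the primes. In them, let
\begin{equation}\label{eq:widths}
\begin{gathered}
w:=\E\max_{x\in\X}\ip Gx,\qquad w_*:=\E\|G\|,\qquad \fs_P:=ww_*,\\
D:=\max_{x,y\in\X}|x-y|,\qquad \rho:=\max_{|u|=1}\|u\|=\max_{\|g\|_*=1}|g|,\qquad \fr_P:=D\rho .
\end{gathered}
\end{equation}
Thus $\fs=\min_P\fs_P$. The usual guarantee for Euclidean accelerated gradient descent in these coordinates is $\mathcal O(\fr_P\sqrt{L/\epsilon})$ iterations.

To describe the best coordinates, let $S:=\X-\X$ and $N_S(g):=\max_{x\in S}\ip gx$, so that $\E N_S(G)=2w$. For a norm $N$, put
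\[
\Gamma(N):=\E[\nabla N(G)G^\top]/\E N(G).
\]
The numerator is the Hessian at $0$ of the convex function $x\mapsto\E N(x+G)$. Hence $\Gamma(N)$ is symmetric and positive semidefinite. Its trace is one by homogeneity. We say that the pair $(\X,\|\cdot\|)$ has \emph{enough symmetries} if, in some coordinates, a group of orthogonal maps preserves $S$ and $\|\cdot\|$ and has no invariant subspace other than $\{0\}$ and $\R^d$.

\begin{lemma}[Widths and optimal coordinates]\label{lem:widths}
\leavevmode
\begin{enumerate}
\item $D\le\sqrt{2\pi}\,w$ and $\rho\le\sqrt{\pi/2}\,w_*$, so $\fr_P\le\pi\fs_P$. The minimum in \eqref{eq:s} is attained.
\item The coordinates attain $\fs$ if and only if $\Gamma(N_S)=\Gamma(\|\cdot\|)$. In coordinates that exhibit enough symmetries, both matrices equal $I/d$.
\item $\fs\le Cd\ell_d\max_{x,y\in\X}\|x-y\|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:widths}.

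\section{Our Algorithm}

The method runs in epochs of $T=2^J$ iterations, $J\ge1$, with an integer batch size $b\ge1$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two that divides $t$. We call $p(t):=t-2^{\nu(t)}$ the \emph{parent} of $t$. Algorithm~\ref{alg} lists one epoch.

\subsection{Construction of the Zeroth-Order Estimator}

A \emph{probe} in direction $u\neq0$, with radius $\beta>0$, is
\[
\partial_uf_\alpha(x):=\frac{\|u\|}{\beta}\Bigl[f_\alpha\Bigl(x+\frac{\beta u}{\|u\|}\Bigr)-f_\alpha(x)\Bigr].
\]
By \eqref{eq:coco},
\begin{equation}\label{eq:probe}
|\partial_uf_\alpha(x)-\ip{\nabla f_\alpha(x)}u|\le L\beta\|u\|/2 .
\end{equation}

\paragraph{Sensing matrices.}
We use the matrix deviation inequality \cite{LMPV}. If $U$ has $k$ independent standard Gaussian rows and $\mathcal T$ is a bounded set, then
\begin{equation}\label{eq:mdi}
\E\sup_{g\in\mathcal T}\bigl||Ug|-\sqrt k\,|g|\bigr|\le C\,\E\sup_{g\in\mathcal T}|\ip Gg| .
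\end{equation}
Take $\mathcal T$ to be the dual unit ball, and apply Markov's inequality to this supremum and to the sum of the norms of the rows. For every $k\ge1$ we obtain a matrix $U_k$, with nonzero rows $u_{k,1},\dots,u_{k,k}$, such that
\begin{equation}\label{eq:sense}
\sum_{r=1}^k\|u_{k,r}\|\le3kw_*,\qquad \sqrt k\,|g|\le|U_kg|+Cw_*\|g\|_*\quad\text{for all }g\in\R^d .
\end{equation}
These matrices are fixed in advance.

\paragraph{Dyadic gradient table.}
The owner of component $\alpha$ keeps estimates $s_\alpha^t$ of $\nabla f_\alpha(x^t)$. The entries of $s_\alpha^0$ are the $d$ coordinate probes at $x^0$. At time $t\ge1$, the owner estimates the increment
\[
\Delta_\alpha^t:=\nabla f_\alpha(x^t)-\nabla f_\alpha(x^{p(t)})
\]
using $k=k_t:=\lfloor b\,2^{\nu(t)}/M\rfloor$ directions. Longer increments thus receive more directions. If $k=0$, set $\widehat\Delta_\alpha^t=0$. Otherwise let $y\in\R^k$ have entries $\partial_{u_{k,r}}f_\alpha(x^t)-\partial_{u_{k,r}}f_\alpha(x^{p(t)})$, and set
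\begin{equation}\label{eq:decode}
\widehat\Delta_\alpha^t\in\argmin_g\bigl\{\|g\|_*:\ |U_kg-y|\le3kLw_*\beta\bigr\},
\end{equation}
with ties broken by Euclidean length. In both cases,
\begin{equation}\label{eq:table}
s_\alpha^t:=s_\alpha^{p(t)}+\widehat\Delta_\alpha^t .
\end{equation}

\paragraph{Gradient estimator.}
The table is biased, so we correct it. Draw $b$ independent pairs $(\alpha_r,u_r)$, where $\alpha_r$ has law $\omega$ and $u_r$ is an independent standard Gaussian vector. Put
\begin{equation}\label{eq:est}
g^t:=\sum_\alpha\omega_\alpha s_\alpha^t+\frac1b\sum_{r=1}^b\bigl(\partial_{u_r}f_{\alpha_r}(x^t)-\ip{s_{\alpha_r}^t}{u_r}\bigr)u_r .
\end{equation}
A second estimate $\tilde g^t$ is formed in the same way from fresh samples. It serves as a prediction of the next gradient.

\subsection{Smoothed Proximal Step and Dyadic Momentum}

Let $\theta^t=g^1+\dots+g^t$ and $\theta^0=0$. For parameters $\eta,\sigma,A>0$, define
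\begin{align}
Z_t(\theta)&:=\argmin_z\Bigl\{\ip\theta z+t\psi(z)+\frac\eta2|z-x^0|^2\Bigr\}=\prox_{t\psi/\eta}(x^0-\theta/\eta),\notag\\
z^t&:=\E_G\,Z_t(\theta^{t-1}+\tilde g^{t-1}+\sigma G),\label{eq:z}\\
x^t&:=\frac{z^t+A\sum_{j=0}^{\nu(t)}x^{t-2^j}}{1+A(\nu(t)+1)} .\label{eq:x}
\end{align}
The expectation in \eqref{eq:z} needs no oracle calls, and we treat it as exact. Step \eqref{eq:x} pulls the iterate toward the start of every dyadic interval that ends at $t$. In the analysis, each pull pays for the error of the increment over that interval.

\subsection{Communication}

Both $g^t$ and $\tilde g^t$ are sums of terms that individual agents can compute, since the samples come from the shared seed. The sums are collected at the root of the tree, which computes $x^{t+1}$ and sends it back. One iteration therefore takes at most $2D_{\mathcal G}$ rounds.

\begin{algorithm}[t]
\DontPrintSemicolon
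\KwIn{$x^0\in\dom\psi$; parameters $T=2^J$, $b$, $A$, $\eta$, $\sigma$, $\beta$.}
Each agent computes its entries $s_\alpha^0$ by coordinate probes.\;
Form $\tilde g^0$ as in \eqref{eq:est}, and set $\theta^0=0$.\;
\For{$t=1,\dots,T$}{
The root computes $z^t$ and $x^t$ by \eqref{eq:z}--\eqref{eq:x}, and broadcasts $x^t$.\;
Each agent updates its entries by \eqref{eq:table}.\;
Form $g^t$ and $\tilde g^t$ by \eqref{eq:est}, and set $\theta^t=\theta^{t-1}+g^t$.\;
}
\Return{$T^{-1}\sum_{t=1}^Tx^t$}
\caption{One epoch of dyadic zeroth-order variance reduction}\label{alg}
\end{algorithm}

\section{Convergence Result}

Let $C_1$ be the universal constant of Lemma~\ref{lem:table} below, and set
\begin{equation}\label{eq:params}
A=\frac{T}{4(J+1)},\qquad \eta=\frac{4L\rho^2}{A},\qquad \sigma=\frac{36C_1(J+1)MLww_*^2}{Ab^2}.
\end{equation}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumptions~\ref{as:net} and~\ref{as:obj} hold, and fix any coordinates $P$. Given $y^0\in\dom\psi$, let $y^{k+1}$ be the output of Algorithm~\ref{alg} started at $y^k$ with the parameters \eqref{eq:params}. Then, for every $K\ge1$,
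\[
\E h(y^K)-h^*\le\frac{h(y^0)-h^*}{4^K}
+\frac{C(J+1)^2L}{T^2}\Bigl(\fr_P^2+\frac{M\fs_P^2}{b^2}\Bigr)
+dL\bigl(b^2T^3\beta^2+7\fr_P\beta\bigr).
\]
\end{theorem}

\begin{corollary}[Oracle and communication costs]\label{cor:cost}
Under the same assumptions, let $\epsilon>0$ and $\ell:=\log(e+L\fr_P^2/\epsilon)$. The agents can compute $\hat x$ with $\E h(\hat x)-h^*\le\epsilon$ using
\[
\mathcal O\bigl(Md\,\ell+\fs_P\sqrt{ML/\epsilon}\;\ell^3\bigr)\ \text{function values}
\quad\text{and}\quad
\mathcal O\bigl(D_{\mathcal G}(1+\fr_P\sqrt{L/\epsilon}\;\ell^2)\bigr)\ \text{rounds}.
\]
If all $m_i$ are equal, each agent makes a $1/n$ share of the calls in expectation. An optimal $P$ gives $\fs_P=\fs$.
\end{corollary}

\begin{remark}[Euclidean smoothness]
For the Euclidean norm and $P=I$ we have $w_*\le\sqrt d$. The cost is then $\tO(Md+w\sqrt{dML/\epsilon})$ values and $\tO(D_{\mathcal G}(1+D\sqrt{L/\epsilon}))$ rounds. On the unit $\ell_1$ ball, the price of polylogarithmically many full gradients buys accuracy $L/(Md)$. With the benchmark bound it buys accuracy $L/M$.
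\end{remark}

\begin{corollary}[Quadratic growth]\label{cor:growth}
Let Assumption~\ref{as:net} and parts 1 and 2 of Assumption~\ref{as:obj} hold. Suppose that $h$ has a minimizer $x^*$ with $h(x)-h^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $\mu>0$ is known. Put $\kappa=L/\mu$. Given a point with error at most a known $\epsilon_0$, the agents reach error $\epsilon$ with probability at least $1-\delta$ using $\tO(d(M+\sqrt{M\kappa}))$ values. For the Euclidean norm, $\tO(D_{\mathcal G}(1+\sqrt\kappa))$ rounds suffice. The hidden factors are polylogarithmic in $d$, $\kappa$, $\epsilon_0/\epsilon$ and $1/\delta$.
\end{corollary}

For the problem class of \cite{ZT} with $m_i=m$, this is $\tO(d(m+\sqrt{m\kappa/n}))$ expected values per agent.

We turn to lower bounds. Fix $\X$, the norm, $L$ and the weights. Let $\mathsf Q(\epsilon)$ be the least budget with the following property. For every admissible $\psi$, some randomized algorithm within that budget finds an $\epsilon$-optimal point with probability at least $2/3$, for all admissible components. Communication is free in this definition.

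Two further parameters enter. The \emph{type-2 constant} $\tau$ is the least number such that
\[
\E\Bigl\|\sum_iG_ix_i\Bigr\|\le\tau\Bigl(\sum_i\|x_i\|^2\Bigr)^{1/2}
\]
for every finite family $(x_i)$. It is at most $\sqrt d$ by John's theorem. It is at most $1$ for the Euclidean norm, and at most $C\sqrt{\ell_d}$ for the $\ell_q$ and Schatten-$q$ norms with $q\ge2$. Next, fix optimal coordinates, choosing symmetric ones when they exist. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of the common matrix $\Gamma$ of Lemma~\ref{lem:widths}, and put
\[
d_*:=\max\{k:\ k\gamma_k\ge1/\ell_d\}.
\]
Such a $k$ exists because $\sum_k\gamma_k=1$ and $\sum_{k\le d}1/k\le\ell_d$. With enough symmetries, $d_*=d$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every convex body, every norm and every $\epsilon>0$,
\[
\mathsf Q(\epsilon)\ge\max\Bigl\{Md,\ \frac{c}{\ell_d^6}\min\Bigl\{d_*^2,\ \frac{\fs}{\tau}\sqrt{L/\epsilon}\Bigr\}\Bigr\}.
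\]
\end{theorem}

\begin{corollary}[Matching regimes]\label{cor:tight}
\leavevmode
\begin{enumerate}
\item Suppose that the pair has enough symmetries, that $M$ and $\tau$ are at most polylogarithmic in $d$, and that $\fs\sqrt{L/\epsilon}\le d^2$. Then $\mathsf Q(\epsilon)=\widetilde\Theta(d+\fs\sqrt{L/\epsilon})$.
\item For every pair and every $M$, if $\epsilon\ge L\fs^2/(Md^2)$, then $\mathsf Q(\epsilon)=\widetilde\Theta(Md)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope of the optimality claims]
A restriction near $d^2$ is needed in part 1, because cutting-plane methods solve constrained problems with $\tO(d^2)$ values at any polynomial accuracy. Outside part 2, we claim no optimality when $M$ is large, when $\tau$ is large (as for the $\ell_1$ norm), or when $d_*$ is small (as for an ellipsoid with one dominant axis).
\end{remark}

\section{Convergence Analysis}

The proof of Theorem~\ref{thm:rate} bounds the regret of the points $z^t$ from both sides. The upper bound contains a sum of Bregman divergences over dyadic intervals, which comes from the error of the table. The momentum puts the same sum into the lower bound, and the two cancel. The proof of Theorem~\ref{thm:lower} embeds a Euclidean problem into the given geometry.

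\subsection{Proof Setup and Auxiliary Lemmas}

Consider one epoch with $x^0$ fixed. Define
\begin{gather*}
e_\alpha^t:=\nabla f_\alpha(x^t)-s_\alpha^t,\qquad
v_t:=\frac1b\sum_\alpha\omega_\alpha|e_\alpha^t|^2,\qquad
\mathcal B:=\sum_{t=1}^T\sum_{j=0}^{\nu(t)}D_f(x^{t-2^j},x^t),\\
\mathcal R_t:=\ip{\nabla f(x^t)}{z^t-x^*}+\psi(z^t)-\psi(x^*),\qquad \mathcal R:=\sum_{t=1}^T\mathcal R_t .
\end{gather*}

\begin{lemma}[Table error]\label{lem:table}
There is a universal constant $C_1$ such that, for every realization,
\[
\sum_{t=0}^Tv_t\le C_1(J+1)\frac{MLw_*^2}{b^2}\bigl(\mathcal B+dLb^2T^3\beta^2\bigr).
\]
\end{lemma}

For $t\ge0$, with the term in $\psi$ omitted when $t=0$, let
\begin{gather*}
\phi_t(\theta):=\max_{z\in\X}\Bigl\{\ip\theta{x^*-z}+t\bigl(\psi(x^*)-\psi(z)\bigr)+\frac\eta2\bigl(|x^*-x^0|^2-|z-x^0|^2\bigr)\Bigr\},\\
\Phi_t(\theta):=\E\,\phi_t(\theta+\sigma G).
\end{gather*}

\begin{lemma}[Smoothed potential]\label{lem:pot}
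We have $\Phi_0(0)\le\sigma w+\eta D^2/2$. For $t\ge1$, the function $\Phi_t$ is nonnegative, convex, smooth and $D$-Lipschitz, with
\[
\nabla\Phi_t(\theta)=x^*-\E Z_t(\theta+\sigma G),\qquad \nabla^2\Phi_t\preceq I/\eta,\qquad \tr\nabla^2\Phi_t\le w/\sigma .
\]
Moreover, for all $\theta,g\in\R^d$, the point $z=\E Z_t(\theta+g+\sigma G)$ lies in $\dom\psi$ and satisfies
\begin{equation}\label{eq:btl}
\Phi_t(\theta+g)\le\Phi_{t-1}(\theta)+\ip g{x^*-z}+\psi(x^*)-\psi(z).
\end{equation}
\end{lemma}

The variance of $g^t$ is of order $d\,v_t$. The next lemma shows that the potential feels only $v_t$.

\begin{lemma}[Directional noise]\label{lem:noise}
Let $\zeta$ be $g^t-\nabla f(x^t)$ or $\tilde g^t-\nabla f(x^t)$. Let $\E'$ average over the samples of that estimate only, and put $\iota:=dL\fr_P\beta/2$. For every $t'\ge1$, every $\theta$ that does not depend on those samples, and $\lambda\in\{1,2\}$,
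\[
-\lambda\iota\le\E'\Phi_{t'}(\theta+\lambda\zeta)-\Phi_{t'}(\theta)\le2\lambda^2\frac w\sigma v_t+\lambda\iota .
\]
\end{lemma}

Lemmas~\ref{lem:table}--\ref{lem:noise} are proved in Appendices~\ref{app:table} and~\ref{app:pot}.

\subsection{A Regret Bound}

\begin{lemma}\label{lem:regret}
$\displaystyle
\E\mathcal R\le\sigma w+\frac{\eta D^2}2+\frac{2L\rho^2}{\eta}\E\mathcal B+\frac{18w}{\sigma}\sum_{t=0}^T\E v_t+9T\iota .$
\end{lemma}

\begin{proof}
Fix $t\ge1$ and write
\[
\vartheta=\theta^{t-1}+\nabla f(x^{t-1}),\qquad \zeta=\tilde g^{t-1}-\nabla f(x^{t-1}),\qquad \delta=\nabla f(x^t)-\nabla f(x^{t-1}).
\]
By \eqref{eq:z}, $\nabla\Phi_t(\vartheta+\zeta)=x^*-z^t$. Let
\[
B:=D_{\Phi_t}(\vartheta,\vartheta+\zeta)=\Phi_t(\vartheta)-\Phi_t(\vartheta+\zeta)+\ip{x^*-z^t}{\zeta}.
\]
Applying \eqref{eq:btl} with $\theta=\theta^{t-1}$ and $g=\tilde g^{t-1}$ gives
\begin{equation}\label{eq:r1}
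\Phi_t(\vartheta)\le\Phi_{t-1}(\theta^{t-1})+\ip{\nabla f(x^{t-1})}{x^*-z^t}+\psi(x^*)-\psi(z^t)+B .
\end{equation}
Since $\Phi_t$ is convex and $1/\eta$-smooth, $|\nabla\Phi_t(\vartheta)-(x^*-z^t)|^2\le2B/\eta$. Smoothness and Young's inequality then give
\begin{equation}\label{eq:r2}
\Phi_t(\vartheta+\delta)\le\Phi_t(\vartheta)+\ip{\nabla\Phi_t(\vartheta)}\delta+\frac{|\delta|^2}{2\eta}
\le\Phi_t(\vartheta)+\ip{x^*-z^t}\delta+B+\frac{|\delta|^2}{\eta}.
\end{equation}
Both inequalities hold for every realization, so it does not matter that $\delta$ depends on $\zeta$.

Convexity gives $\ip{\nabla\Phi_t(\vartheta+\zeta)}\zeta\le\Phi_t(\vartheta+2\zeta)-\Phi_t(\vartheta+\zeta)$, and hence
\[
B\le\Phi_t(\vartheta+2\zeta)-2\Phi_t(\vartheta+\zeta)+\Phi_t(\vartheta).
\]
The vector $\vartheta$ does not depend on the samples of $\tilde g^{t-1}$. Lemma~\ref{lem:noise} therefore yields $\E B\le8(w/\sigma)\E v_{t-1}+4\iota$. Next, $\theta^t=\vartheta+\delta+(g^t-\nabla f(x^t))$, so the same lemma yields
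\[
\E\Phi_t(\theta^t)\le\E\Phi_t(\vartheta+\delta)+2(w/\sigma)\E v_t+\iota .
\]
Together with \eqref{eq:r1} and \eqref{eq:r2}, these estimates give
\[
\E\mathcal R_t\le\E\Phi_{t-1}(\theta^{t-1})-\E\Phi_t(\theta^t)+\frac{\E|\delta|^2}\eta+\frac w\sigma\E[16v_{t-1}+2v_t]+9\iota .
\]
By \eqref{eq:coco}, $|\delta|^2\le2L\rho^2D_f(x^{t-1},x^t)$. These divergences are the terms of $\mathcal B$ with $j=0$. Sum over $t$, and use $\Phi_T\ge0$ and the bound on $\Phi_0(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
By \eqref{eq:x} and the convexity of $\psi$,
\[
z^t=x^t+A\sum_{j=0}^{\nu(t)}(x^t-x^{t-2^j}),\qquad
\psi(z^t)\ge\psi(x^t)+A\sum_{j=0}^{\nu(t)}\bigl(\psi(x^t)-\psi(x^{t-2^j})\bigr).
\]
Insert both into $\mathcal R_t$, and use $\ip{\nabla f(x^t)}{x^t-y}=f(x^t)-f(y)+D_f(y,x^t)$. This gives
\[
\mathcal R_t\ge h(x^t)-h^*+A\sum_{j=0}^{\nu(t)}\bigl[h(x^t)-h(x^{t-2^j})+D_f(x^{t-2^j},x^t)\bigr].
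\]
For each fixed $j\in\{0,\dots,J\}$, the times with $\nu(t)\ge j$ are the multiples of $2^j$. The corresponding differences of $h$ telescope to $h(x^T)-h(x^0)\ge h^*-h(x^0)$. Since $A(J+1)=T/4$,
\begin{equation}\label{eq:mom}
\sum_{t=1}^T\bigl(h(x^t)-h^*\bigr)\le\frac T4\bigl(h(x^0)-h^*\bigr)+\mathcal R-A\mathcal B .
\end{equation}
The choices \eqref{eq:params} give
\[
\frac{2L\rho^2}\eta=\frac A2,\qquad \frac{18w}\sigma\cdot C_1(J+1)\frac{MLw_*^2}{b^2}=\frac A2 .
\]
Lemmas~\ref{lem:table} and~\ref{lem:regret} therefore imply
\[
\E[\mathcal R-A\mathcal B]\le\sigma w+\frac{\eta D^2}2+\frac A2\,dLb^2T^3\beta^2+9T\iota .
\]
Divide \eqref{eq:mom} by $T$. By convexity, the output $\bar x$ of the epoch satisfies
\begin{align*}
\E h(\bar x)-h^*\le{}&\frac{h(x^0)-h^*}4+\frac{144C_1(J+1)^2ML\fs_P^2}{b^2T^2}+\frac{8(J+1)L\fr_P^2}{T^2}\\
&+dL\Bigl(\frac{b^2T^3\beta^2}8+\frac{9\fr_P\beta}2\Bigr).
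\end{align*}
Apply this conditionally in each epoch, and use $\sum_{k\ge0}4^{-k}=4/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following result of Dorn et al.\ \cite[Theorem 2.1]{Dorn}. Let $0<\epsilon\le LR^2/32$. Consider convex functions on $\R^k$ that are $L$-smooth in the Euclidean norm and have a global minimizer of length at most $R$. A randomized algorithm that finds an $\epsilon$-minimizer of each such function with probability $2/3$ needs at least
\begin{equation}\label{eq:dorn}
\frac k{4096}\min\bigl\{k,\ R\sqrt{L/\epsilon}\bigr\}
\end{equation}
exact values. The following lemma connects this result to $\fs$. It is proved in Appendix~\ref{app:image}.

\begin{lemma}[A large Euclidean image]\label{lem:image}
There are an integer $k$ with $cd_*/\ell_d\le k\le d$ and a linear map $Q:\R^d\to\R^k$ with two properties. First, $|Qx|\le\|x\|$ for all $x$. Second, $Q\X$ contains a Euclidean ball of radius $R$, where $kR\ge c\fs/(\tau\ell_d^6)$.
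\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that $\mathsf Q(\epsilon)\ge Md$. Let $x_0$ be an interior point of $\X$, and let the $G_\alpha$ be independent standard Gaussian vectors. Choose $a>0$ so small that $x_0+a\sum_\alpha G_\alpha\in\X$ with probability at least $0.9$. Take
\[
\psi(x)=\tfrac\lambda2|x-x_0|^2\ \text{ with domain }\X,\qquad f_\alpha(x)=-\lambda a\ip{G_\alpha}x/\omega_\alpha .
\]
On that event, $x^*=x_0+a\sum_\alpha G_\alpha$. For large $\lambda$, every $\epsilon$-optimal point lies within $a/10$ of $x^*$.

Each query is a linear measurement of one $G_\alpha$. Given the seed and the answers, the $G_\alpha$ remain independent Gaussian vectors. The covariance of $G_\alpha$ is the projection onto the orthogonal complement of the points queried for $\alpha$. After fewer than $Md$ queries, one of these projections is nonzero. Then $\sum_\alpha G_\alpha$ has conditional variance at least one in some direction. The success probability is at most $0.1+0.2/\sqrt{2\pi}<2/3$.

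For the second bound, take $k,Q,R$ from Lemma~\ref{lem:image}, and let $y_0$ be the center of the ball. Given $\varphi$ in the class of \eqref{eq:dorn}, let $\psi$ be the indicator of $\X$, and let every component equal $\varphi(Qx-y_0)$. These components are convex. They are $L$-smooth in $\|\cdot\|$ because $|Qx|\le\|x\|$ and $\|Q^\top y\|_*\le|y|$. Moreover, $h^*=\min\varphi$. An $\epsilon$-optimal $\hat x$ thus gives the $\epsilon$-minimizer $Q\hat x-y_0$ of $\varphi$.

If $\epsilon\le LR^2/32$, it follows that $\mathsf Q(\epsilon)$ is at least \eqref{eq:dorn}. Otherwise $kR\sqrt{L/\epsilon}<6d\le6\,\mathsf Q(\epsilon)$. In both cases $\mathsf Q(\epsilon)\ge c\min\{k^2,kR\sqrt{L/\epsilon}\}$, and Lemma~\ref{lem:image} completes the proof.
\end{proof}

The corollaries are proved in Appendix~\ref{app:cost}.

\section{Examples}

With enough symmetries, Lemma~\ref{lem:widths} gives $\fs=ww_*$ in the symmetric coordinates. Signed permutations provide these symmetries for $\ell_p$ norms. Left and right orthogonal multiplications provide them for Schatten norms of $\sqrt d\times\sqrt d$ matrices. Permutations provide them for the simplex in its affine hull. The standard estimates of Gaussian norms then give Table~\ref{tab:examples}. Every row satisfies the geometric hypotheses of part 1 of Corollary~\ref{cor:tight}.

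\begin{table}[h]
\centering\small
\caption{Coefficient of $\sqrt{ML/\epsilon}$, up to logarithms, on domains of unit radius.}
\label{tab:examples}
\begin{tabular}{llll}
\toprule
Domain $\X$ & Smoothness norm & Benchmark $d\,\fr_I$ & Width product $\fs$\\
\midrule
Euclidean ball & Euclidean & $d$ & $d$\\
$\ell_1$ ball or simplex & Euclidean & $d$ & $d^{1/2}$\\
$\ell_1$ ball or simplex & $\ell_\infty$ & $d$ & $1$\\
Cube & $\ell_\infty$ & $d^{3/2}$ & $d$\\
$\ell_p$ ball & $\ell_q$, $q\ge2$ & $d^{\max\{1,\,3/2-1/p\}}$ & $d^{1-1/p+1/q}$\\
Nuclear-norm ball & Frobenius & $d$ & $d^{3/4}$\\
Nuclear-norm ball & Operator & $d$ & $d^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Without symmetries, the choice of coordinates matters. For an ellipsoid with semiaxes $a_i$ under Euclidean smoothness, $P=\operatorname{diag}(\sqrt{a_i})$ gives $\fs\le\sum_ia_i$. The benchmark in standard coordinates is of order $d\max_ia_i$.

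\section{Conclusion}

For smooth convex finite sums with a known regularizer on a bounded domain, the dimension is needed only in the additive term $Md$. The accelerated term is controlled by the width product. For boundedly many components, symmetric geometry and polylogarithmic type-2 constant, the resulting bound is optimal up to logarithms until it reaches $d^2$.

Three questions are left open here: whether $\fs\sqrt M$ is necessary for large $M$, what the right quantity is for norms far from type 2, and how to combine the method with cutting planes when a few directions dominate.

\appendix
\section{Technical Proofs}

We repeatedly use the following consequence of Jensen's inequality. Increasing the covariance of a centered Gaussian vector does not decrease the expectation of a convex function of it.

\subsection{Widths and Optimal Coordinates}\label{app:widths}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
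The bounds on $D$ and $\rho$ follow from $\E|\ip Gv|=\sqrt{2/\pi}\,|v|$, applied to $v\in S$ and to $v$ in the dual unit ball. The map $P\mapsto\fs_P$ is continuous and scale invariant. Since $\X$ has an interior point, $\fr_P$ is at least a positive multiple of the condition number of $P$. Hence the minimum is attained.

Let $N$ be a norm and $R$ a matrix. Since $N(RG)\ge\ip{\nabla N(G)}{RG}$ almost surely,
\begin{equation}\label{eq:gamma}
\E N(RG)\ge\E N(G)\,\tr(R\,\Gamma(N)).
\end{equation}
By dominated convergence, the derivative of $\E N((I+\varepsilon H)G)$ at $\varepsilon=0$ is $\E N(G)\tr(H\Gamma(N))$.

By rotation invariance, it suffices to compare the present coordinates with those given by a positive definite $P$. Their width product is $\frac12\E N_S(P^{-1}G)\,\E\|PG\|$. If $P=I$ is optimal, differentiation gives $\tr(H\Gamma(N_S))=\tr(H\Gamma(\|\cdot\|))$ for every symmetric $H$, so the two matrices agree. Conversely, suppose that both equal $\Gamma$. By \eqref{eq:gamma} and Cauchy--Schwarz, the width product is at least $ww_*\tr(P^{-1}\Gamma)\tr(P\Gamma)\ge ww_*$.

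With enough symmetries, both matrices commute with the group. Their eigenspaces are then invariant, so both equal $I/d$.

Finally, the theorem of Figiel, Tomczak-Jaegermann and Pisier \cite[Chapters 2--3]{Pisier} provides, for every norm, a matrix $P$ with $\E\|PG\|\cdot\E\|P^{-\top}G\|_*\le Cd\ell_d$. For this $P$, the first factor in \eqref{eq:s} is at most $\max_{x,y\in\X}\|x-y\|\cdot\E\|P^{-\top}G\|_*$.
\end{proof}

\subsection{Table Error Estimates}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Fix $\alpha$ and drop it from the notation. Suppose that $k=k_t\ge1$. By \eqref{eq:probe} and \eqref{eq:sense}, $|U_k\Delta^t-y|\le3kLw_*\beta$. Thus $\Delta^t$ is feasible in \eqref{eq:decode}, and $\|\widehat\Delta^t\|_*\le\|\Delta^t\|_*$. Applying \eqref{eq:sense} to the difference gives
\[
\sqrt k\,|\widehat\Delta^t-\Delta^t|\le6kLw_*\beta+2Cw_*\|\Delta^t\|_* .
\]
If $k_t=0$, the error is $|\Delta^t|\le\sqrt{\pi/2}\,w_*\|\Delta^t\|_*$ by Lemma~\ref{lem:widths}. Now $2^{\nu(t)}\le(M/b)(k_t+1)$ and $k_t\le bT$. In both cases, therefore,
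\begin{equation}\label{eq:inc}
2^{\nu(t)}|\widehat\Delta^t-\Delta^t|^2\le C\frac Mb\,w_*^2\bigl(\|\Delta^t\|_*^2+b^2T^2L^2\beta^2\bigr).
\end{equation}

By \eqref{eq:table}, $e^t$ equals $e^0$ plus the sum of $\Delta^{t'}-\widehat\Delta^{t'}$ over the positive members $t'$ of the chain $t,p(t),p(p(t)),\dots$. The map $p$ clears the lowest nonzero binary digit. So each chain has at most $J$ positive members, and $t'$ belongs to the chain of $t$ exactly when $t'\le t<t'+2^{\nu(t')}$. Cauchy--Schwarz gives
\[
\sum_{t=0}^T|e^t|^2\le(J+1)\Bigl[(T+1)|e^0|^2+\sum_{t=1}^T2^{\nu(t)}|\widehat\Delta^t-\Delta^t|^2\Bigr].
\]
By \eqref{eq:probe}, $|e^0|\le\sqrt d\,L\beta\rho/2\le\sqrt d\,L\beta w_*$. By \eqref{eq:coco}, $\|\Delta^t\|_*^2\le2LD_{f_\alpha}(x^{p(t)},x^t)$. Inserting these bounds and \eqref{eq:inc} yields
\[
\sum_{t=0}^T|e_\alpha^t|^2\le C(J+1)\frac{MLw_*^2}b\Bigl[\sum_{t=1}^TD_{f_\alpha}(x^{p(t)},x^t)+dLb^2T^3\beta^2\Bigr].
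\]
Multiply by $\omega_\alpha/b$ and sum over $\alpha$. The divergences that result are the terms of $\mathcal B$ with $j=\nu(t)$.
\end{proof}

\subsection{Potential and Noise Estimates}\label{app:pot}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The bound on $\Phi_0(0)$ follows from the definition of $w$ and the symmetry of $G$. Taking $z=x^*$ shows that $\phi_t\ge0$.

For $t\ge1$, the maximizer in $\phi_t(\theta)$ is $Z_t(\theta)$, which is $1/\eta$-Lipschitz in $\theta$. Hence $\phi_t$ is convex and differentiable, with gradient $x^*-Z_t(\theta)$ of length at most $D$. These properties pass to $\Phi_t$. Gaussian integration by parts gives
\[
\tr\nabla^2\Phi_t(\theta)=\frac1\sigma\E\ip G{x^*-Z_t(\theta+\sigma G)}\le\frac1\sigma\E\max_{z\in\X}\ip{-G}z=\frac w\sigma .
\]
Let $Z=Z_t(\theta+g+\sigma G)$. Using $Z$ as a candidate in $\phi_{t-1}$ gives
\[
\phi_t(\theta+g+\sigma G)\le\phi_{t-1}(\theta+\sigma G)+\ip g{x^*-Z}+\psi(x^*)-\psi(Z).
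\]
Since $\psi$ is bounded below on $\X$, this also shows that $\psi(Z)$ is integrable. Take expectations and use $\psi(\E Z)\le\E\psi(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $\Phi=\Phi_{t'}$, $\Lambda=w/\sigma$, $e_\alpha=e_\alpha^t$ and $\bar e=\sum_\alpha\omega_\alpha e_\alpha$. Then $\zeta=\xi+\varepsilon$, where
\[
\xi=\frac1b\sum_{r=1}^b\bigl(\ip{e_{\alpha_r}}{u_r}u_r-\bar e\bigr)
\]
is centered and $\varepsilon$ collects the finite-difference errors. By \eqref{eq:probe}, $\E'|\varepsilon|\le L\beta\rho d/2$. Since $\Phi$ is $D$-Lipschitz, replacing $\zeta$ by $\xi$ changes the expectation by at most $\lambda\iota$. The lower bound now follows from Jensen's inequality.

For the upper bound, the trace estimate has two consequences. First, $\nabla^2\Phi\preceq\Lambda I$. Second, if $V$ is a centered Gaussian vector with covariance $\Sigma\preceq a^2I$, then
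\begin{equation}\label{eq:heat}
\E\Phi(\theta+V)-\Phi(\theta)=\frac12\int_0^1\E\tr\bigl(\Sigma\nabla^2\Phi(\theta+\sqrt sV)\bigr)\,ds\le\frac{\Lambda a^2}2 .
\end{equation}
Consider one pair $(\alpha,u)$. Split $u$ into its coordinate $\chi$ along $e_\alpha$ and the orthogonal part $u^\perp$, using any direction if $e_\alpha=0$. Given $\alpha$, these parts are independent, $\chi$ is standard normal, and
\[
\ip{e_\alpha}uu-\bar e=(\chi^2e_\alpha-\bar e)+\chi|e_\alpha|u^\perp .
\]
Apply \eqref{eq:heat} to the last term, conditionally on $(\alpha,\chi)$. Then apply $\Lambda$-smoothness to the first term, which is centered. For every $\theta$ and every scalar $s$,
\begin{align*}
\E\Phi\bigl(\theta+s(\ip{e_\alpha}uu-\bar e)\bigr)-\Phi(\theta)
&\le\frac{\Lambda s^2}2\bigl(\E\chi^2|e_\alpha|^2+\E|\chi^2e_\alpha-\bar e|^2\bigr)\\
&\le2\Lambda s^2\sum_\alpha\omega_\alpha|e_\alpha|^2,
\end{align*}
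because $\E\chi^4=3$. Apply this with $s=\lambda/b$ to the $b$ independent summands of $\lambda\xi$, one at a time.
\end{proof}

\subsection{Construction of the Euclidean Image}\label{app:image}

We need three results from convex geometry.
\begin{itemize}
\item[(a)] \emph{Pisier's inequality} \cite[Chapter 2]{Pisier}. Let $N$ be a norm on $\R^d$, and let $F:\R^d\to\R^d$ be measurable with $N(F)\le1$. Then $H=\E[F(G)G^\top]$ satisfies $\E N(HG)\le C\ell_d$.
\item[(b)] \emph{The Rogers--Shephard inequality} \cite{RS}. A convex body $\mathcal C\subset\R^q$ satisfies $\vol(\mathcal C-\mathcal C)\le4^q\vol(\mathcal C)$.
\item[(c)] \emph{Gaussian comparison} \cite[Theorem 1.5 and Corollary 1.6]{BK}. Let $Y$ be a centered log-concave vector in $\R^q$, $q\le d$, with identity covariance. Let $\mathsf p$ be a finite, nonnegative, convex and positively homogeneous function. Then $\E\mathsf p(G)\le C\ell_d\,\E\mathsf p(Y)$. (The case $q=1$ follows by adding an independent Gaussian coordinate.)
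\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:image}]
Work in the optimal coordinates that define $d_*$. Put $q=d_*$ and $\gamma=\gamma_q\ge1/(q\ell_d)$. Let $E$ be the span of $q$ leading eigenvectors of $\Gamma$, identified isometrically with $\R^q$. Let $G_E$ be the projection of $G$ onto $E$.

\emph{Step 1: the section $S\cap E$ is large.}
Let $\|\cdot\|_S$ be the norm with unit ball $S$. Apply (a) to this norm and to $F=\nabla N_S$, which takes values in $S$. Here $H=2w\Gamma$, so $\E\|2w\Gamma G_E\|_S\le C\ell_d$. Thus $2w\Gamma G_E$ lies in $2C\ell_d(S\cap E)$ with probability at least $1/2$. Its density on $E$ is at most $(2w\gamma)^{-q}$. Hence
\begin{equation}\label{eq:section}
\vol(S\cap E)^{1/q}\ge cw\gamma/\ell_d .
\end{equation}

\emph{Step 2: a contraction with large determinant on $E$.}
We use Lewis's extremal argument \cite[Chapter 3]{Pisier}. Call a linear map $Q':\R^d\to\R^q$ admissible if $|Q'x|\le\|x\|$ for all $x$. Let $Q_0$ maximize $|\det(Q'|_E)|$ among admissible maps, and put $V=(Q_0|_E)^{-1}:\R^q\to E$. After composing $Q_0$ with an orthogonal map, we may assume that $V$ is positive definite on $E$.

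The admissible maps form a convex set, so first-order optimality gives $\tr(Q'V)\le q$ for all of them. Under the trace pairing, this set is the polar of $\{xy^\top:\|x\|=|y|=1\}$. By the bipolar theorem,
\[
V=\sum_ia_ix_iy_i^\top,\qquad \|x_i\|=|y_i|=1,\quad a_i>0,\quad \sum_ia_i=q .
\]
Since $q=\tr(Q_0V)=\sum_ia_i\ip{Q_0x_i}{y_i}$, we must have $Q_0x_i=y_i$ for all $i$. Therefore $\sum_ia_iy_iy_i^\top=I_q$, and the Gaussian vector $(\sqrt{a_i}\ip{y_i}{G_E})_i$ has covariance at most $I$. The definition of $\tau$ gives
\[
\E\|VG_E\|\le\E\Bigl\|\sum_iG_i\sqrt{a_i}\,x_i\Bigr\|\le\tau\sqrt q .
\]
On the other hand, \eqref{eq:gamma} gives $\E\|VG_E\|\ge w_*\gamma\tr V\ge w_*\gamma q(\det V)^{1/q}$. Hence
\begin{equation}\label{eq:det}
|\det(Q_0|_E)|^{1/q}\ge w_*\gamma\sqrt q/\tau .
\end{equation}

\emph{Step 3: many directions of large variance.}
We have $Q_0\X-Q_0\X\supseteq Q_0(S\cap E)$. By (b), \eqref{eq:section} and \eqref{eq:det},
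\[
\vol(Q_0\X)^{1/q}\ge\sqrt{2\pi e}\;a,\qquad\text{where}\quad a:=\frac{c\,\fs}{\tau\ell_d^3q^{3/2}} .
\]
Let $Y$ be uniform on $Q_0\X$, and let $\lambda_1^2\ge\dots\ge\lambda_q^2$ be the eigenvalues of its covariance. A Gaussian law maximizes entropy for a given covariance, so $\prod_i\lambda_i\ge a^q$. Also, $\lambda_1$ is at most the diameter of $Q_0\X$, which is at most $\rho D\le\pi\fs$. Since $\tau\le\sqrt d$, it follows that $\log(2\lambda_1/a)\le C\ell_d$.

Let $r\ge1$ be the number of $i$ with $\lambda_i\ge a/2$. Then $a^q\le\lambda_1^r(a/2)^{q-r}$, which gives $r\ge cq/\ell_d$.

\emph{Step 4: a projection that contains a ball.}
Let $\Pi$ be the orthogonal projection onto $r$ leading eigenvectors of the covariance. Let $\mathcal C=\Pi(Q_0\X-\E Y)\subset\R^r$. This body has $0$ in its interior; let $\mathsf p$ be its gauge. The vector $\Pi(Y-\E Y)$ is centered and log-concave, lies in $\mathcal C$, and has covariance at least $a^2I/4$. Applying (c) after normalizing its covariance gives $\E\mathsf p(G)\le C\ell_d/a$. Since $\mathsf p$ is the support function of the polar body $\mathcal C^\circ$,
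\[
\E\sup_{g\in\mathcal C^\circ}|\ip Gg|\le C\ell_d/a .
\]
Suppose that $r\ge2$. By \eqref{eq:mdi}, some matrix with $\lfloor r/2\rfloor$ rows has a kernel $W$ such that
\[
|g|\le\frac{C\ell_d}{a\sqrt r}=:\frac1R\qquad\text{for all }g\in\mathcal C^\circ\cap W .
\]
If $r=1$, the same bound holds with $W=\R$. By polarity, the projection of $\mathcal C$ onto $W$ contains the ball of radius $R$.

Let $Q$ be $\Pi Q_0$ followed by this projection, and let $k=\dim W\ge r/2$. Then $|Qx|\le\|x\|$, and $Q\X$ contains a translate of the ball. Finally, $k\ge cd_*/\ell_d$ and
\[
kR\ge\frac{c\,a\,r^{3/2}}{\ell_d}\ge\frac{c\,\fs}{\tau\ell_d^{11/2}} .\qedhere
\]
\end{proof}

\subsection{Oracle and Communication Complexity}\label{app:cost}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Estimate $\nabla f$ at any point of $\X$ by coordinate probes, and call the estimate $\bar s$. Let $y^0$ minimize $\ip{\bar s}x+\psi(x)$. By \eqref{eq:coco} and \eqref{eq:probe},
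\[
h(y^0)-h^*\le\tfrac12L\fr_P^2+\tfrac12\sqrt d\,L\beta\fr_P\le L\fr_P^2
\qquad\text{if }\beta\le\fr_P/\sqrt d .
\]
If $\epsilon\ge L\fr_P^2$, return $y^0$.

Otherwise take $b=\lceil\sqrt M\fs_P/\fr_P\rceil$. By Lemma~\ref{lem:widths}, $b\le(1+\pi)\sqrt M\fs_P/\fr_P$. Take $K=\mathcal O(\ell)$, and a power of two $T=\Theta(\ell\,\fr_P\sqrt{L/\epsilon})$ with a sufficiently large constant. Then $J=\mathcal O(\ell)$, and each of the first two terms in Theorem~\ref{thm:rate} is at most $\epsilon/3$. Choose $\beta$ so that the third term is also at most $\epsilon/3$.

In one epoch, the initial table costs at most $2Md$ values, and the estimators cost at most $4b(T+1)$. The table updates cost at most
\[
4M\sum_{t=1}^Tk_t\le4b\sum_{t=1}^T2^{\nu(t)}=2bT(J+2).
\]
The totals are $\mathcal O(K(Md+bTJ))$ values and $\mathcal O(D_{\mathcal G}KT)$ rounds, on every run. If all $m_i$ are equal, the table costs are split evenly, and each sample belongs to a uniformly random agent.
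\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Suppose that the current point has error at most $\epsilon'$. Then $x^*$ lies in the $\|\cdot\|$-ball $\X'$ of radius $\sqrt{2\epsilon'/\mu}$ around it. Apply Corollary~\ref{cor:cost} in optimal coordinates, with target $\epsilon'/4$, after adding the indicator of $\X'$ to $\psi$. By Lemma~\ref{lem:widths}, $\fs\le Cd\ell_d\sqrt{\epsilon'/\mu}$ and $\fr_P\le\pi\fs$. The run therefore costs $\tO(d(M+\sqrt{M\kappa}))$ values. For the Euclidean norm, $P=I$ is optimal and $\fr_P=2\sqrt{2\epsilon'/\mu}$, which gives the bound on rounds.

By Markov's inequality, the run reaches error $\epsilon'/2$ with probability at least $1/2$. Repeat it logarithmically many times and keep the point with the smallest $h$. Each evaluation of $h$ costs $M$ values and $2D_{\mathcal G}$ rounds. A union bound over the $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ halvings completes the proof.
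\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bounds, apply Corollary~\ref{cor:cost} in optimal coordinates with target $\epsilon/3$, and use Markov's inequality. The lower bounds follow from Theorem~\ref{thm:lower}, with $d_*=d$ in part 1.
\end{proof}

\end{document}
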